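# Maximum Likelihood Reconstruction for Matrix-Valued Emission Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**—The EM iteration of Shepp and Vardi reconstructs a vector of emission rates from Poisson counts. It has no step size, raises the likelihood, preserves the total count, and converges to a maximum likelihood estimate. We extend this theorem to sources described by a positive semidefinite $B\times B$ matrix $\Lambda$, as in polarimetric imaging and quantum state tomography.

Let the counts $n^*(d)$, with total $N>0$, have means $\operatorname{tr}(P_d\Lambda)$. The known matrices $P_d\succeq0$ sum to the identity and need not commute. Without loss of generality, those with positive counts have no common null vector. Form $R=\sum_d n^*(d)P_d/\operatorname{tr}(P_d\Lambda^{\rm old})$ and, in an eigenbasis of $R$ with eigenvalues $r_i$, put

$$\Lambda^{\rm new}_{ij}=\Lambda^{\rm old}_{ij}\;r_ir_j\,\frac{\log r_i-\log r_j}{r_i-r_j}.$$

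For diagonal matrices this is the Shepp–Vardi iteration. From every positive definite start, the likelihood strictly increases unless it is already maximal, the new estimates are positive definite with trace $N$, and they converge to a maximum likelihood estimate. No other update based on $\Lambda^{\rm old}$ and $R$ guarantees as large an increase. For each fixed problem and start, the log-likelihood gap after $k$ steps is $o(1/k)$. It decays geometrically if the limit is strictly complementary.

We also give two monotone variants, started at a multiple of the identity, with bounds uniform over detectors and data. One has convergent iterates and gap at most $N(1+\log B)/(k+1)$. The other has gap $O(N\log(Bk)/k^2)$ once $k$ exceeds an absolute constant times $B\log(Bk)$.

## I. INTRODUCTION

In the model of Shepp and Vardi [1], boxes $b=1,\dots,B$ emit at unknown rates $\lambda(b)$. An emission in box $b$ is registered by detector $d$ with known probability $p(b,d)$, and one observes the detector totals $n^*(d)$. The main theorem of [1] concerns the iteration

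$$\lambda^{\rm new}(b)=\lambda^{\rm old}(b)\sum_d\frac{n^*(d)p(b,d)}{\sum_{b'}\lambda^{\rm old}(b')p(b',d)}.\tag{1.1}$$

It says that the likelihood increases, that nonnegativity and the total count are preserved, and that the iterates converge to a maximum likelihood estimate. Complete convergence proofs are in [2]–[4]. From a uniform start, the log-likelihood gap per count after $k$ steps is at most $(\log B)/(k+1)$ [5]; see also [6].

A list of rates does not describe every source. Polarized light requires a $2\times2$ coherency matrix in each box. Partially coherent light requires correlations between boxes, and a quantum source requires a density matrix. In each case the unknown is a Hermitian matrix $\Lambda\succeq0$, whose order we call $B$. The counts are modeled as independent Poisson variables with means

$$y_d(\Lambda)=\operatorname{tr}(P_d\Lambda),\qquad P_d\succeq0,\qquad \sum_{d=1}^D P_d=I.\tag{1.2}$$

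The model of [1] is the case $P_d=\operatorname{diag}(p(1,d),\dots,p(B,d))$. Our purpose is to remove the assumption that the $P_d$ are diagonal while keeping every conclusion of the theorem.

We allow the data to be any nonnegative real numbers with $N=\sum_dn^*(d)>0$. From now on, sums over $d$ run only over detectors with $n^*(d)>0$. We assume throughout that their matrices are nonzero and that

$$\sum_{d:\,n^*(d)>0}P_d\succ0.\tag{1.3}$$

Condition (1.3) costs nothing. Compressing $\Lambda$ to the range of this sum preserves the means of these detectors and can only lower the trace. Every maximizer of the likelihood therefore lives on that range, and we may restrict all matrices to it. In the diagonal case this deletes the boxes that (1.1) sets to zero in its first step.

Matrix analogs of (1.1) have been studied since the work of Hradil [7]. With $R$ as in the abstract, the usual one replaces $\Lambda$ by a multiple of $R\Lambda R$. It does not reduce to (1.1), and it can cycle [8]. The diluted form, with $I+\epsilon R$ in place of $R$, has convergence guarantees when $\epsilon$ is chosen by a line search [8], [9]. So does the exponentiated gradient method [10].

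The closest earlier result is that of Lin, Cheng, and Li [11], generalized by Zhao [12]. Their iteration

$$\Lambda^{\rm new}\ \propto\ \exp(\log\Lambda^{\rm old}+\log R)\tag{1.4}$$

reduces to (1.1), and from a uniform start the average of its first $k$ iterates has gap at most $N(\log B)/k$. That result gives neither an increase of the likelihood at each step nor convergence of the iterates. We know of no earlier extension of (1.1) to the model (1.2) for which both have been proved without a step size or line search.

Section II gives such an extension, and Section III shows that an optimality property determines it uniquely. Section IV treats the speed of convergence and improves the uniform order $1/k$ of [11], [12] when $k$ is large compared with $B\log B$. For diagonal detectors and a diagonal start, the basic iteration is unchanged. All results are theoretical; we report no simulations.

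## II. MAXIMUM LIKELIHOOD ESTIMATION OF $\Lambda$ GIVEN $n^*$

Up to a constant, the log-likelihood is

$$l(\Lambda)=\sum_dn^*(d)\log y_d(\Lambda)-\operatorname{tr}\Lambda.\tag{2.1}$$

It is concave, since each $y_d$ is linear. Its gradient is $R-I$, where

$$R=R(\Lambda)=\sum_dE_d,\qquad E_d=\frac{n^*(d)P_d}{y_d(\Lambda)}.\tag{2.2}$$

We call $R$ the backprojection. It is positive definite by (1.3), and

$$\operatorname{tr}(E_d\Lambda)=n^*(d),\qquad \operatorname{tr}(R\Lambda)=N.\tag{2.3}$$

A matrix $\Lambda\succeq0$ with $l(\Lambda)>-\infty$ maximizes $l$ if and only if

$$\operatorname{tr}\Lambda=N\quad\text{and}\quad R(\Lambda)\preceq I.\tag{2.4}$$

For necessity, differentiate along $\pm\Lambda$ and along positive semidefinite directions. For sufficiency, concavity and (2.3) give $l(X)\le l(\Lambda)+\operatorname{tr}((R-I)X)\le l(\Lambda)$ for every $X\succeq0$.

To define the iteration, let

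$$v_u(r)=\frac{r}{u+(1-u)r},\qquad 0\le u\le1,\quad r>0,$$

be the weighted harmonic mean of $1$ and $r$. Put $V_u=v_u(R(\Lambda))$ and

$$T(\Lambda)=\int_0^1V_u\,\Lambda\,V_u\,du,\qquad \Lambda^{k+1}=T(\Lambda^k).\tag{2.5}$$

Elementary integration gives

$$\int_0^1v_u(r)v_u(r')\,du=rr'\,\frac{\log r-\log r'}{r-r'},\tag{2.6}$$

where the right side means $r$ when $r'=r$. Thus (2.5) is the formula in the abstract. If $\Lambda$ commutes with $R$, then $T(\Lambda)=R\Lambda$. For diagonal matrices this is (1.1).

We write $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$ for the trace, Frobenius, and operator norms.

**Theorem 1.** *Assume (1.2) and (1.3), and let $\Lambda^0\succ0$.*

*(a) For every $k\ge1$, $\Lambda^k\succ0$ and $\operatorname{tr}\Lambda^k=N$.*

*(b) For every $\Lambda\succ0$,*

$$l(T(\Lambda))-l(\Lambda)\ \ge\ g(\Lambda):=\operatorname{tr}\big[\Lambda(R\log R-R+I)\big]\ \ge\ 0,\tag{2.7}$$

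*and $g(\Lambda)>0$ unless $\Lambda$ maximizes $l$.*

*(c) The sum $\sum_k\|\Lambda^{k+1}-\Lambda^k\|_1$ is finite, and the limit $\Lambda^\infty$ maximizes $l$ over all positive semidefinite matrices.*

The maximizer may be singular and need not be unique. In the diagonal case, Theorem 1 contains the theorem of [1], and (2.7) is Cover's inequality [4].

Part (a) holds because each $V_u$ is invertible and $\int_0^1V_u^2\,du=R$. Parts (b) and (c) are proved in Appendix I. The usual EM argument is unavailable, since for noncommuting detectors a count cannot be assigned to a box of origin.

## III. CHOICE OF THE ITERATION

Many matrix expressions reduce to $R\Lambda$ in the commuting case. To compare them, fix $\Lambda\succ0$ and $R\succ0$. Call a problem, meaning a choice of detectors and data, *compatible* if its backprojection at $\Lambda$ is $R$. An update that uses only $\Lambda$ and $R$ must treat all compatible problems alike.

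Every splitting $R=\sum_dE_d$ into nonzero positive semidefinite matrices gives a compatible problem. Take

$$P_d=E_d/\|R\|,\qquad n^*(d)=\operatorname{tr}(E_d\Lambda),\tag{3.1}$$

and add the detector $I-R/\|R\|$ with count zero.

**Theorem 2.** *For $X\succeq0$, let $G(X)$ be the infimum of $l(X)-l(\Lambda)$ over all compatible problems, with nonnegative real data allowed. Then $G(X)\le g(\Lambda)$, with equality if and only if $X=T(\Lambda)$.*

*Proof.* By (2.7), $G(T(\Lambda))\ge g(\Lambda)$. Let $\omega\succ0$ have spectral decomposition $\sum_dt_dM_d$, and use (3.1) with $E_d=R^{1/2}M_dR^{1/2}$. Put $\sigma=R^{1/2}\Lambda R^{1/2}$. The inequality $\log x\le tx-1-\log t$ gives

$$
\begin{aligned}
G(X)&\le\sum_dn^*(d)\log\frac{\operatorname{tr}(E_dX)}{n^*(d)}-\operatorname{tr}X+\operatorname{tr}\Lambda\\
&\le\operatorname{tr}(\omega R^{1/2}XR^{1/2})-\operatorname{tr}(\sigma\log\omega)-\operatorname{tr}(R\Lambda)-\operatorname{tr}X+\operatorname{tr}\Lambda.
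\end{aligned}\tag{3.2}
$$

At $\omega=R^{-1}$ the last expression equals $g(\Lambda)$. Hence $G(X)\le g(\Lambda)$.

If equality holds, that expression is minimized at $\omega=R^{-1}$. From

$$\log\omega=\int_0^1\big[I-((1-u)I+u\omega)^{-1}\big]\frac{du}{u},$$

the derivative of the logarithm at $R^{-1}$ is $H\mapsto\int_0^1V_uHV_u\,du$. Stationarity therefore gives $R^{1/2}XR^{1/2}=\int_0^1V_u\sigma V_u\,du$. Since $V_u$ commutes with $R$, we get $X=T(\Lambda)$. ∎

The bound (3.2) comes from the variational formula for measured relative entropy [13], which led us to (2.5). The integral in (2.5) also occurs in Lieb's triple matrix inequality [14].

Some averaging is necessary. Let $m$ be any positive, continuous, nonconstant function, and consider the update $m(R)\Lambda m(R)$, rescaled to trace $N$. Choose $R\succ0$ and a vector $\xi$ such that $m(R)\xi$ is not parallel to $\xi$. Choose a vector $a$ orthogonal to $m(R)\xi$ but not to $\xi$, and short enough that $R-aa^\dagger\succ0$.

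Apply (3.1) with $\Lambda=\xi\xi^\dagger$, $E_1=aa^\dagger$, and $E_2=R-E_1$. The old log-likelihood is finite, while the update gives mean zero to a detector with a positive count. By continuity, the likelihood also decreases from nearby positive definite matrices. Thus $R^{1/2}\Lambda R^{1/2}$, $R\Lambda R$, and every fixed dilution all fail to be monotone on some problem.

Computing (2.5) requires no quadrature. One forms the means and the backprojection, diagonalizes $R$, and applies (2.6). The work beyond projection and backprojection is $O(B^3)$. If the $P_d$ and $\Lambda^0$ share a block diagonal form, so do the iterates. For the $2\times2$ blocks of polarimetric imaging, the extra work is then $O(B)$.

## IV. SPEED OF CONVERGENCE

Write $\operatorname{gap}(\Lambda)=\max l-l(\Lambda)$. We first consider the iteration (2.5) itself.

**Theorem 3.** *Under the assumptions of Theorem 1, there is $\delta>0$ such that*

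$$\operatorname{gap}(\Lambda^k)=O(k^{-1-2\delta}),\qquad \|\Lambda^k-\Lambda^\infty\|_1=O(k^{-\delta}).\tag{4.1}$$

*Both quantities decay geometrically if the limit is strictly complementary, that is, if*

$$\operatorname{rank}\Lambda^\infty+\operatorname{rank}\big(I-R(\Lambda^\infty)\big)=B.\tag{4.2}$$

The proof is in Appendix I. The exponent and constants depend on the problem and the start. For noncommuting detectors we do not prove a uniform bound for (2.5) alone.

Uniform bounds can be had by occasionally substituting a trial estimate. Let $W^k\succ0$ have trace $N$, and let $\mu_k\ge0$ be margins. Start at $\Lambda^0=NI/B$, and set

$$\Lambda^k=\begin{cases}W^k&\text{if }l(W^k)>l(T(\Lambda^{k-1}))+\mu_k,\\ T(\Lambda^{k-1})&\text{otherwise.}\end{cases}\tag{4.3}$$

The estimates remain positive definite with trace $N$, and each step gains at least $g(\Lambda^{k-1})$. Moreover,

$$\operatorname{gap}(\Lambda^k)\le\operatorname{gap}(W^k)+\mu_k.\tag{4.4}$$

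**Theorem 4.** *Assume (1.2) and (1.3), and use (4.3).*

*(a) Let $W^k$ have the largest likelihood among iterates $0,\dots,k$ of (1.4), started at $NI/B$ and normalized to trace $N$. Let $\mu_k=N/(k+1)$. Then*

$$\operatorname{gap}(\Lambda^k)\le\frac{N(1+\log B)}{k+1}.\tag{4.5}$$

*Only finitely many trials are accepted, so Theorems 1(c) and 3 hold for this sequence.*

*(b) Let $W^k$ be given by (B2)–(B4) of Appendix II, and let $\mu_k=0$. With $C=2304$,*

$$\operatorname{gap}(\Lambda^k)\le\frac{CN\log(Bk)}{k^2}\qquad\text{whenever }k\ge2\text{ and }k\ge CB\log(Bk).\tag{4.6}$$

Each variant uses two backprojections per step. The order of the bound in (a) is that of [11]; the addition is that it holds for a monotone, convergent sequence. Part (b) improves the order. There, compactness gives convergence of the iterates when the maximizer is unique, and we make no such claim otherwise.

## APPENDIX I

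We prove Theorems 1 and 3.

*Increase of the likelihood.* Let $x_d=y_d(T(\Lambda))/y_d(\Lambda)>0$. For $v=v_u(x_d)$,

$$\operatorname{tr}\big[E_d(vI-V_u)\Lambda(vI-V_u)\big]\ge0.$$

Expand, divide by $v$, and use $1/v=1-u+u/x_d$. This gives

$$n^*(d)v_u(x_d)\ge2\operatorname{Re}\operatorname{tr}(E_dV_u\Lambda)-\Big(1-u+\frac u{x_d}\Big)\operatorname{tr}(E_dV_u\Lambda V_u).$$

Sum over $d$. Since $(1-u)RV_u^2=RV_u-uV_u^2$, we obtain

$$\sum_dn^*(d)v_u(x_d)\ge\operatorname{tr}(\Lambda RV_u)+u\operatorname{tr}(\Lambda V_u^2)-u\sum_d\frac{\operatorname{tr}(E_dV_u\Lambda V_u)}{x_d}.\tag{A1}$$

Subtract $N=\operatorname{tr}(\Lambda R)$, divide by $u$, and integrate, using

$$\int_0^1\frac{v_u(r)-1}{u}\,du=\log r.$$

The last two terms cancel, because $\operatorname{tr}T(\Lambda)=N$ and $\operatorname{tr}(E_dT(\Lambda))=n^*(d)x_d$. Hence

$$\sum_dn^*(d)\log x_d\ge\operatorname{tr}(\Lambda R\log R).$$

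Adding $\operatorname{tr}\Lambda-N$ proves the first inequality in (2.7). The function $r\log r-r+1$ is positive except at $r=1$. Thus $g(\Lambda)\ge0$, and for $\Lambda\succ0$ equality forces $R=I$, so that $\Lambda$ is a maximizer. This proves Theorem 1(b).

*Length of a step.* Dividing the data and $\Lambda$ by $N$ leaves $R$ unchanged and divides differences of $l$ by $N$. We therefore take $N=1$ for the rest of the paper.

The inequality $(\log r)/(r-1)\ge2/(r+1)$ gives

$$\int_0^1(v_u(r)-1)^2du=r+1-\frac{2r\log r}{r-1}\le r\log r-r+1.$$

Consequently $\int_0^1\|(V_u-I)\Lambda^{1/2}\|_2^2\,du\le g(\Lambda)$. Suppose $\operatorname{tr}\Lambda=1$, and write

$$V_u\Lambda V_u-\Lambda=(V_u-I)\Lambda V_u+\Lambda(V_u-I).$$

Since $\int_0^1\|V_u\Lambda^{1/2}\|_2^2\,du=1=\|\Lambda^{1/2}\|_2^2$, the Cauchy–Schwarz inequality yields

$$\|T(\Lambda)-\Lambda\|_1\le2\sqrt{g(\Lambda)}.\tag{A2}$$

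*Convergence.* We use the method of [15], [16] after the substitution $\Lambda=UU^\dagger$ of [17]. A related scaled gradient inequality is used for vector iterations in [18].

The Łojasiewicz inequality (see [15]) states that if $f$ is real analytic near $U_0$, then there are $\alpha\in[1/2,1)$ and $C_0$ such that

$$|f(U)-f(U_0)|^\alpha\le C_0\|\nabla f(U)\|_2$$

in a neighborhood of $U_0$.

Fix $l_0$ and let $\Omega=\{\Lambda\succeq0:\operatorname{tr}\Lambda=1,\ l(\Lambda)\ge l_0\}$. On this compact set the means are at most $1$, so (2.1) bounds those with positive counts away from zero. Thus $\|R\|\le\bar r$ on $\Omega$ for some $\bar r\ge1$. Taylor's formula gives

$$g(\Lambda)\ge\frac1{2\bar r}\operatorname{tr}\big[\Lambda(R-I)^2\big],\qquad\Lambda\in\Omega.\tag{A3}$$

The function $f(U)=l(UU^\dagger)$ of a complex $B\times B$ matrix is real analytic near the compact set $\{U:UU^\dagger\in\Omega\}$. Its gradient is $2(R-I)U$, with squared norm $4\operatorname{tr}[\Lambda(R-I)^2]$.

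Fix a level $c$. Cover the points of this compact set at which $f=c$ by finitely many Łojasiewicz neighborhoods. These also cover its points with $|f-c|\le\eta$, for some $\eta\in(0,1]$. Choose $\alpha\in(1/2,1)$ larger than all their exponents. By (A3), there is $\gamma>0$ such that

$$g(\Lambda)\ge\gamma\,|c-l(\Lambda)|^{2\alpha}\qquad\text{if }\Lambda\in\Omega\text{ and }|c-l(\Lambda)|\le\eta.\tag{A4}$$

Take $l_0=l(\Lambda^1)$, $c=\lim l(\Lambda^k)$, and $s_k=c-l(\Lambda^k)$. If some $s_k$ is zero, then $g(\Lambda^k)=0$ and the sequence stays at a maximizer. Otherwise, for large $k$,

$$s_k-s_{k+1}\ge\gamma s_k^{2\alpha}.\tag{A5}$$

By (A2), (2.7), and the concavity of $s^{1-\alpha}$,

$$\|\Lambda^{k+1}-\Lambda^k\|_1\le2\sqrt{s_k-s_{k+1}}\le\frac{2(s_k-s_{k+1})}{\sqrt\gamma\,s_k^\alpha}\le\frac{2(s_k^{1-\alpha}-s_{k+1}^{1-\alpha})}{\sqrt\gamma\,(1-\alpha)}.$$

The step lengths are therefore summable, and $\|\Lambda^k-\Lambda^\infty\|_1=O(s_k^{1-\alpha})$.

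By (A5) and the convexity of $s^{1-2\alpha}$,

$$s_{k+1}^{1-2\alpha}-s_k^{1-2\alpha}\ge(2\alpha-1)\gamma.$$

Hence $s_k=O(k^{-1/(2\alpha-1)})$. This gives (4.1) with $\delta=(1-\alpha)/(2\alpha-1)$, once we know that $c=\max l$.

*The limit is a maximizer.* As in [1, Appendix I], we show that a violated optimality condition forces exponential growth. Here the eigenvectors of $R(\Lambda^k)$ move, so we follow an indefinite quadratic form in place of a single coordinate.

Put $R_\infty=R(\Lambda^\infty)$. By (2.4), it suffices to show $R_\infty\preceq I$. Suppose not. Choose $\kappa$ with $1<\kappa<\|R_\infty\|$ that is not an eigenvalue of $R_\infty$, and put $J=\operatorname{sign}(R_\infty-\kappa I)$.

Let $\Phi_k$ be the linear map $X\mapsto\int_0^1V_uXV_u\,du$ formed from $R(\Lambda^k)$. It preserves the semidefinite order and is self-adjoint for the trace inner product. Also $\Phi_k\to\Phi_\infty$, the map formed from $R_\infty$. Since $J$ commutes with $R_\infty$,

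$$\Phi_\infty(J)-\kappa J=(R_\infty-\kappa I)J\succ0.$$

Hence $\Phi_k(J)\succeq\kappa J$ for all $k\ge k_0$, say.

Take a unit vector $\xi$ with $J\xi=\xi$. Since $\Lambda^{k_0}\succ0$, there is $\epsilon>0$ with $X_{k_0}:=\epsilon\xi\xi^\dagger\preceq\Lambda^{k_0}$. Define $X_{k+1}=\Phi_k(X_k)$. By induction,

$$0\preceq X_k\preceq\Lambda^k,\qquad\operatorname{tr}(JX_k)\ge\epsilon\kappa^{k-k_0}.$$

But $\operatorname{tr}(JX_k)\le\operatorname{tr}X_k\le1$, a contradiction. This proves Theorem 1(c) and (4.1).

*Geometric convergence.* Assume (4.2), and let $\Pi$ project onto the range of $\Lambda^\infty$. By (2.3) and (2.4), $(I-R_\infty)\Lambda^\infty=0$. Thus (4.2) says that the range of $\Pi$ is exactly the kernel of $I-R_\infty$.

Write $\Lambda=\Lambda^k$, $U=\Lambda^{1/2}$, $s=s_k$, and $\varphi(t)=t-\log(1+t)$. Direct substitution gives

$$s=\operatorname{tr}\big[(I-R_\infty)\Lambda\big]+\sum_dn^*(d)\,\varphi\!\left(\frac{y_d(\Lambda)}{y_d(\Lambda^\infty)}-1\right).$$

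All terms are nonnegative. It follows that $\|U-\Pi U\|_2=O(\sqrt s)$ and $y_d(\Lambda-\Lambda^\infty)=O(\sqrt s)$. Hence $\Lambda'=\Pi\Lambda\Pi$ also satisfies $y_d(\Lambda'-\Lambda^\infty)=O(\sqrt s)$.

Consider the linear map $X\mapsto(y_d(X))_{n^*(d)>0}$ on Hermitian matrices supported on the range of $\Pi$. It has a bounded right inverse on its image. There is therefore such a matrix $\Lambda''$ with

$$y_d(\Lambda'')=y_d(\Lambda^\infty)\quad\text{when }n^*(d)>0,\qquad\|\Lambda''-\Lambda'\|_2=O(\sqrt s).$$

Both $\Lambda'$ and $\Lambda''$ tend to $\Lambda^\infty$, so for large $k$ they are uniformly positive definite on that range. Moreover $\operatorname{tr}\Lambda''=\operatorname{tr}(R_\infty\Lambda'')=1$, so $\Lambda''$ is a maximizer.

Put $U''=(\Lambda'')^{1/2}(\Lambda')^{-1/2}\Pi U$, with the inverse taken on the range of $\Pi$. Then $U''U''^\dagger=\Lambda''$. The square root is smooth at positive definite matrices, so $H=U''-U$ satisfies $\|H\|_2=O(\sqrt s)$. By concavity, and since $R-I\preceq R-R_\infty\to0$,

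$$
\begin{aligned}
s&\le\operatorname{tr}\big[(R-I)(\Lambda''-\Lambda)\big]\\
&=2\operatorname{Re}\operatorname{tr}\big[H^\dagger(R-I)U\big]+\operatorname{tr}\big[H^\dagger(R-I)H\big]\\
&\le O(\sqrt s)\,\|(R-I)U\|_2+o(s).
\end{aligned}
$$

With (A3) and (2.7), this gives $s_k=O(s_k-s_{k+1})$. Thus $s_k$ decays geometrically, and by (A2) so does $\|\Lambda^k-\Lambda^\infty\|_1$. ∎

## APPENDIX II

We prove Theorem 4, again with $N=1$. Let $\hat\Lambda$ be a maximizer, and let

$$S(U,Z)=\operatorname{tr}(U\log U-U\log Z-U+Z)\ge0$$

be the relative entropy. If $\operatorname{tr}U=1$, then $S(U,I/B)\le\log B$. We use four standard facts [19]:

1. For Hermitian $H,H'$, $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$.
2. If $M_i\succeq0$, $\sum_i M_i=I$, and $t_i>0$, then $\log\sum_i t_iM_i\succeq\sum_i(\log t_i)M_i$.
3. The functions $\log t$ and $-1/t$ are operator monotone on $(0,\infty)$.
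4. $S$ does not increase when both arguments are replaced by their diagonal parts in an orthonormal basis.

*Part (a).* The bound on the trials combines the Jensen step of [5] with the Golden–Thompson step of [11]. Let $Z_j$ be the iterates of (1.4), and let $\hat E_d$ be the matrices (2.2) at $\hat\Lambda$. Then

$$R(Z_j)=\sum_dt_d\hat E_d,\qquad t_d=y_d(\hat\Lambda)/y_d(Z_j).$$

Apply fact 2 with the additional matrix $I-R(\hat\Lambda)\succeq0$ and coefficient $\epsilon$. This matrix has zero trace against $\hat\Lambda$. Letting $\epsilon\to0$ gives

$$\operatorname{tr}\big[\hat\Lambda\log R(Z_j)\big]\ge\sum_dn^*(d)\log t_d=\operatorname{gap}(Z_j).$$

By fact 1 and (2.3), the matrix exponential in (1.4) has trace at most $1$. Therefore

$$\operatorname{gap}(Z_j)\le S(\hat\Lambda,Z_j)-S(\hat\Lambda,Z_{j+1}).\tag{B1}$$

Summing gives $\operatorname{gap}(W^k)\le(\log B)/(k+1)$, and (4.4) gives (4.5).

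In particular, $s_k=\operatorname{gap}(\Lambda^k)$ tends to zero. Apply (A4) with $l_0=l(I/B)$ and $c=\max l$. Each step of (4.3) gains at least $g$, so (A5) holds for large $k$ and $s_k=o(1/k)$. Acceptance at step $k$ requires $s_{k-1}>1/(k+1)$. It therefore occurs only finitely often, after which the sequence follows (2.5). ∎

*Part (b).* The trials use the accelerated scheme of Auslender and Teboulle [20], versions of which were applied to Poisson problems in [21]. As in [22], we keep a negative term that is usually discarded. We also truncate the step so that this term absorbs the detectors with large curvature, and we count the truncations with a logarithmic determinant.

Put $\beta=1/B$ and

$$h(Z)=\operatorname{tr}(Z\log Z-Z)-\beta\log\det Z.$$

Its gradient is $\psi(Z)$, where $\psi(t)=\log t-\beta/t$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$.

Start with $Y_0=Z_0=I/B$ and $A_0=1$. Given $Y,Z,A$, set

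$$a=\frac{\sqrt A}{6},\qquad\tau=\frac a{A+a},\qquad X=(1-\tau)Y+\tau Z,\tag{B2}$$

$$Z(\theta)=\psi^{-1}\big(\psi(Z)+\theta a(R(X)-I)\big),\qquad\Delta(\theta)=Z^{-1/2}Z(\theta)Z^{-1/2}-I.\tag{B3}$$

If $\|\Delta(1)\|\le1/4$, take $\theta=1$ and call the step *long*. Otherwise choose $\theta\in(0,1)$ with $1/8\le\|\Delta(\theta)\|\le1/4$ and call it *short*. Such a $\theta$ exists by continuity, and bisection finds one without further use of the data. Finally put

$$Z^+=Z(\theta),\qquad A^+=A+\theta a,\qquad Y^+=\frac{AY+\theta aZ^+}{A^+}.\tag{B4}$$

The trial is $W^k=Y_k/\operatorname{tr}Y_k$, multiplied by $N$ in the original units. This rescaling does not decrease $l$.

For a differentiable convex $F$, write

$$D_F(U,X)=F(U)-F(X)-\operatorname{tr}\big[\nabla F(X)(U-X)\big].$$

Take $F=-l$ and $\Delta=\Delta(\theta)$. With $\varphi$ as in Appendix I,

$$D_F(U,X)=\sum_dn^*(d)\,\varphi\!\left(\frac{y_d(U)}{y_d(X)}-1\right),\qquad D_h(Z^+,Z)=S(Z^+,Z)+\beta\operatorname{tr}\varphi(\Delta).$$

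We shall use $t^2/3\le\varphi(t)\le t^2$ for $|t|\le1/4$, and $\varphi(t)\ge t^2/2$ for $-1<t\le0$.

Fix $U\succ0$, and let $\mathcal E=A(F(Y)-F(U))+D_h(U,Z)$. Let $F_X\le F$ be the affine tangent to $F$ at $X$. By (B3),

$$\theta a\big(F_X(Z^+)-F_X(U)\big)=D_h(U,Z)-D_h(U,Z^+)-D_h(Z^+,Z).$$

By (B4), $A^+F_X(Y^+)=AF_X(Y)+\theta aF_X(Z^+)$. Together these give

$$\mathcal E^+-\mathcal E\le e-D_h(Z^+,Z),\qquad e=A^+D_F(Y^+,X)-AD_F(Y,X).\tag{B5}$$

We show that $e\le D_h(Z^+,Z)/2$.

Put $\bar Y=(1-\tau)Y+\tau Z^+$. Then $A^+Y^+=(1-\theta)AY+\theta(A+a)\bar Y$, so convexity gives

$$e\le\theta(A+a)\big[D_F(\bar Y,X)-(1-\tau)D_F(Y,X)\big].\tag{B6}$$

Define

$$q_d=\frac{\tau y_d(Z)}{y_d(X)}\in(0,1),\qquad\zeta_d=\frac{y_d(Z^+)}{y_d(Z)}-1.$$

Since $\frac34Z\preceq Z^+\preceq\frac54Z$, we have $|\zeta_d|\le1/4$. The coefficient of $n^*(d)$ in the bracket of (B6) is

$$\varphi(q_d\zeta_d)-(1-\tau)\,\varphi\!\left(\frac{\tau-q_d}{1-\tau}\right).$$

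If $q_d\ge2\tau$, this is at most $q_d^2/16-q_d^2/8\le0$. Otherwise it is at most $2\tau q_d\zeta_d^2$. With $E_d$ and $R$ evaluated at $X$, it follows that

$$e\le2\theta a\tau\sum_d\operatorname{tr}(E_dZ)\,\zeta_d^2.\tag{B7}$$

We bound this sum by the argument of Braunstein and Caves [23]. Let $L$ be the Hermitian solution of $LZ+ZL=2(Z^+-Z)$. Then $\zeta_d\operatorname{tr}(E_dZ)=\operatorname{Re}\operatorname{tr}(E_dLZ)$. By the Cauchy–Schwarz inequality,

$$\operatorname{tr}(E_dZ)\,\zeta_d^2\le\operatorname{tr}(E_dLZL).$$

Also, by fact 3,

$$\theta a(R-I)=\psi(Z^+)-\psi(Z)\preceq\psi(\tfrac54Z)-\psi(Z)\preceq\tfrac14(I+\beta Z^{-1}).$$

Substitution in (B7) yields

$$e\le\Big(2a\tau+\frac\tau2\Big)\operatorname{tr}(LZL)+\frac{\tau\beta}2\operatorname{tr}(Z^{-1}LZL).\tag{B8}$$

In an eigenbasis of $L$, with eigenvalues $L_i$, we have $Z^+_{ii}=(1+L_i)Z_{ii}$. Hence $|L_i|\le1/4$, and fact 4 gives

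$$S(Z^+,Z)\ge\sum_iZ_{ii}\big[(1+L_i)\log(1+L_i)-L_i\big]\ge\tfrac13\operatorname{tr}(LZL).$$

In an eigenbasis of $Z$, with eigenvalues $z_i$, we have $\Delta_{ij}=L_{ij}(z_i+z_j)/(2\sqrt{z_iz_j})$. Hence

$$\operatorname{tr}(Z^{-1}LZL)=\sum_{i,j}|L_{ij}|^2\,\frac{z_i^2+z_j^2}{2z_iz_j}\le2\|\Delta\|_2^2\le6\operatorname{tr}\varphi(\Delta).$$

Since $A\ge1$, we have $\tau\le1/7$ and $a\tau\le1/36$. Thus (B8) gives

$$e\le\Big(6a\tau+\frac{3\tau}2\Big)S(Z^+,Z)+3\tau\beta\operatorname{tr}\varphi(\Delta)\le\tfrac12D_h(Z^+,Z).$$

By (B5), $\mathcal E$ never increases. Each short step lowers it by at least $\beta\|\Delta\|_2^2/6\ge1/(384B)$.

Fix $k\ge2$, and let $m$ be the number of short steps among the first $k$. The iteration does not depend on $U$, so we may take

$$U=(1-1/A_k)\hat\Lambda+I/(BA_k).$$

Since $I/B\succeq\hat\Lambda/B$, we have $\operatorname{gap}(I/B)\le\log B$. By concavity, $A_k\operatorname{gap}(U)\le\log B$. Also

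$$D_h(U,I/B)=S(U,I/B)-\beta\log\det(BU)\le\log B+\log A_k.$$

Summing the decreases of $\mathcal E$ now gives

$$A_k\operatorname{gap}(Y_k)+\frac m{384B}\le3\log B+\log A_k.\tag{B9}$$

Every step raises $\sqrt A$ by at most $1/12$, and every long step raises it by at least $1/13$. Thus $A_k\le k^2$, and the right side of (B9) is at most $3\log(Bk)$.

If $k\ge2304B\log(Bk)$, then $m\le k/2$, so $A_k\ge(k/26)^2$. Therefore

$$\operatorname{gap}(W^k)\le\frac{2028\log(Bk)}{k^2},$$

and (4.4) proves (4.6). ∎
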